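# Differential Privacy on Dynamic Data with Known and Unknown Lifetimes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a differentially private mechanism gains from being told, when a record is inserted, how long the record will stay. Consider a stream of length $T$ in which at most $n$ records are present at once, and each insertion carries an estimate of the record's lifetime that is correct up to a factor $\kappa$. Items, update times and estimates are all private. We show that under $\rho$-zCDP, the optimal maximum error for any set $\mathcal Q$ of at most $T$ linear queries is
$$\Theta\Big(\gamma_2(\mathcal Q)\,\log T\,\sqrt{\log(n\kappa)/\rho}\Big),$$
provided that $n\le\sqrt T$ and $n$ exceeds a fixed polynomial in $\log T$, $1/\rho$ and the domain size. For counting under pure DP with known lifetimes, the optimal error is $\Theta(\frac1\varepsilon\log T\log n)$. Thus, for a dataset of polylogarithmic size, known lifetimes allow counting with error $\log^{1+o(1)}T$, while unknown lifetimes force error $\Omega(\log^{1.5}T)$.

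**Keywords:** Differential privacy · Dynamic data · Linear query · Lower bound

## 1 Introduction

### 1.1 Differential Privacy for Static Data

A dataset $D$ is a multiset over a finite domain $\mathcal X$. Two datasets are neighbors if one is obtained from the other by adding an item.

**Definition 1** ([1, 2]). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in Y]\le e^\varepsilon\Pr[\mathcal M(D')\in Y]+\delta$ for all neighbors $D,D'$ and events $Y$. It is $\rho$-zCDP if, for all neighbors and all $p>1$, the Rényi divergence of order $p$ between $\mathcal M(D)$ and $\mathcal M(D')$ is at most $p\rho$.

We take $\varepsilon,\rho\le1$, and call the case $\delta=0$ pure DP. A linear query $f:\mathcal X\to[0,1]$ has value $f(D)=\sum_{x\in D}f(x)$. We view a finite set $\mathcal Q$ of queries as the matrix $(f(x))_{f,x}$, scaled so that its largest entry is $1$, and write $q_x$ for its column $x$.

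For a matrix $A$, the *factorization norm* $\gamma_2(A)$ is the least value of $\max_f\|u_f\|\cdot\max_x\|v_x\|$ over Hilbert space vectors with $A_{fx}=\langle u_f,v_x\rangle$. It is at least every $|A_{fx}|$, and it is submultiplicative under entrywise products. Complex vectors give the same value for a real matrix. This norm governs the static error on large datasets [3].

Following Qiu and Yi [4], we let $\alpha^{(k)}$ bound the error of a sum of at most $k$ independent runs of a static mechanism, over all of $\mathcal Q$, with probability $1-\beta$. In this paper each run is on at most $n$ items. We use two instances.

**Basic counting.** For the single query $f\equiv1$, the Laplace mechanism has $\alpha^{(k)}=O\big(\frac1\varepsilon(\sqrt{k\log(1/\beta)}+\log(1/\beta))\big)$.

**Arbitrary queries.** Adding Gaussian noise to $\sum_{x\in D}v_x$, for an optimal factorization of $\mathcal Q$, gives $\rho$-zCDP with $\alpha^{(k)}=O\big(\gamma_2(\mathcal Q)\sqrt{k\log(|\mathcal Q|/\beta)/\rho}\big)$.

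### 1.2 Differential Privacy for Fully-Dynamic Streams

On a stream with $T$ timestamps, a mechanism must answer $\mathcal Q$ on the current dataset $D_t$ right after each timestamp $t$. Its *maximum error* is at most $\alpha$ if, on every stream under consideration, all its answers are within $\alpha$ with probability $2/3$. Its *RMS error* is the largest root mean squared error of a single answer.

Suppose that $|D_t|\le n$ at all times. Without deletions, basic counting under pure DP with constant $\varepsilon$ has maximum error $\Theta(\log^2n+\log T)$ [5, 7, 8, 9]. With deletions, the number of updates can approach $T$ however small $n$ is. The best known upper bound is then the $O(\log^2T)$ of the binary tree mechanism [5, 6], or $O(\log^{1.5}T)$ under zCDP.

Qiu and Yi [4] sought errors that depend on the size of the dataset instead of the number of updates, and achieved this up to polylogarithmic factors. They represent each record by its interval of presence. An ordinary interval tree would store this interval once. Their *online* interval tree may copy it to every level, because its right endpoint is unknown at insertion, and each copy uses privacy budget.

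Is this cost of not knowing the deletion time inherent? In many applications the deletion time is known at least roughly, as with bookings, subscriptions, and records with a time to live. The special case where all lifetimes equal one public value is the sliding window model [12]. To our knowledge, individual and private lifetimes known at insertion have not been studied.

### 1.3 Differential Privacy for Streams with Lifetime Hints

A *record* is a tuple $(x,a,b,\ell)$ with an item $x\in\mathcal X$, times $1\le a<b\le T+1$, and a *hint* $\ell\in[T]$. It contributes $x$ to $D_t$ for $a\le t<b$. The mechanism sees $(x,\ell)$ at time $a$, and learns at time $b$ that this record is deleted. As in [13], a deletion identifies its record.

A stream is a collection of records. Two streams are neighbors if they differ by one record, so the presence, item, hint and both times of a record are protected. A stream is *$(n,\kappa)$-admissible* if $|D_t|\le n$ for all $t$ and every record satisfies
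$$\ell\le b-a\le\kappa\ell .$$
The parameters $n,\kappa\le T$ are public. We require privacy on all streams and accuracy on admissible ones.

For $\kappa=1$ the lifetimes are known. For $\kappa=T$ the hint $\ell=1$ is always valid, so they are unknown. A mechanism in the model of [4] is also a mechanism here, up to constant factors in $\varepsilon$ and $\delta$, so our lower bounds apply to that model.

Our lower bounds assume that
$$C\,\big(|\mathcal X|\log T/\lambda\big)^5\le n\le\sqrt T, \tag{1}$$
where $C$ is a large absolute constant and $\lambda$ stands for $\rho$ or $\varepsilon$. Under (1), and for $|\mathcal Q|\le T$, Corollary 7 and Theorem 11 show that the optimal maximum error under $\rho$-zCDP is
$$\Theta\Big(\gamma_2(\mathcal Q)\log T\sqrt{\log(n\kappa)/\rho}\Big).$$
Under $(\varepsilon,\delta)$-DP with $n^{-O(1)}\le\delta\le1/n$, the same formula holds with $\rho=\varepsilon^2/\log(1/\delta)$. Table 1 lists the consequences for basic counting.

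| Stream model | zCDP | Pure DP | Source |
|---|---|---|---|
| No deletions | $O(\log^{1.5}n+\log T)$ | $\Theta(\log^2n+\log T)$ | [5, 7, 8, 9] |
| Deletions | $O(\log^{1.5}T)$ | $O(\log^2T)$ | [5, 6] |
| Lifetimes known | $\Theta(\log T\sqrt{\log n})$ | $\Theta(\log T\log n)$ | New |
| Known up to a factor $\kappa$ | $\Theta(\log T\sqrt{\log(n\kappa)})$ | $\Omega(\log T\sqrt{\log n\log(n\kappa)})$, $O(\log T\log(n\kappa))$ | New |
| Lifetimes unknown | $\Omega(\log^{1.5}T)$ | $\Omega(\log^{1.5}T\sqrt{\log n})$ | New |

*Table 1: Maximum error of basic counting under (1), for constant privacy parameters.*

With known lifetimes, we improve on the binary tree mechanism whenever $n=T^{o(1)}$. Hints that are wrong by a factor polynomial in $n$ are as good as exact ones. Even exact hints do not recover the insertion-only error, since $\log T$ changes from an additive term into a factor.

With unknown lifetimes, the binary tree mechanism is optimal under zCDP already for $n=\Theta(\log^5T)$. So the cost paid by the online interval tree cannot be avoided altogether. The recent tight lower bounds for continual counting [8, 9] do not imply this, because their hard datasets have size polynomial in $T$. Together with [5, 11], they give only $\Omega(\log T)$ for polylogarithmic $n$. Gaps between online and offline mechanisms are also known for general query sequences on a static dataset [14, 15]. Here the query is fixed, and the gap comes from the deletions alone.

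Our results have two limitations. Under pure DP, the counting bounds match only for $\kappa\le n^{O(1)}$, although they do separate known from unknown lifetimes for $n=T^{o(1)}$. Also, our mechanism needs $n$ and $T$ in advance, which that of [4] does not.

## 2 Existing Work for Streams

### 2.1 Composition and Group Privacy

**Theorem 2** ([1, 2]).

1. The parameters $(\varepsilon,\delta)$, and likewise $\rho$, add under adaptive composition.
2. $\varepsilon$-DP implies $\frac{\varepsilon^2}2$-zCDP, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.
3. For inputs at distance $g$, the two guarantees hold with parameters $(g\varepsilon,ge^{g\varepsilon}\delta)$ and $g^2\rho$, respectively.

### 2.2 Upper Bounds

The binary tree mechanism [5, 6] runs a static mechanism on every dyadic time range. Private partitioning [7, 4] first cuts a sparse stream into segments of $O(\frac1\varepsilon\log\frac T\beta)$ updates, and builds the tree on the segments. The tree becomes shallower, while the updates in the still open segment become additive error.

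### 2.3 Lower Bounds

Bairaktari, Dahl and Larsen [8] bound the maximum error by accumulating local differences of the noise along a tree. We use the form of this argument given by Harrison and Leeman [9].

Take a complete 4-ary tree of depth $L$. Let $d(v)$ be the depth of a node $v$, and let $v_1,\dots,v_4$ be its children from left to right. For a vector $y$ indexed by the leaves, $\operatorname{mean}_v$ is the mean of the entries below $v$, and $\operatorname{mid}_v$ is the average of the largest and the smallest of them.

**Lemma 3** ([9]). Summing over the internal nodes,
$$\sum_v4^{-d(v)}|\operatorname{mid}_{v_3}-\operatorname{mid}_{v_1}|\le4\|y\|_\infty,\qquad \sum_v4^{-d(v)}(\operatorname{mean}_{v_3}-\operatorname{mean}_{v_1})^2\le8\cdot4^{-L}\|y\|_2^2 .$$

*Proof.* Let $R_v$ and $V_v$ be the range and the variance of the entries below $v$. A child $u$ has $|\operatorname{mid}_u-\operatorname{mid}_v|\le(R_v-R_u)/2$. Hence $|\operatorname{mid}_{v_3}-\operatorname{mid}_{v_1}|\le2(R_v-\frac14\sum_uR_u)$. The law of total variance gives $(\operatorname{mean}_{v_3}-\operatorname{mean}_{v_1})^2\le8(V_v-\frac14\sum_uV_u)$. Both sums telescope. ∎

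## 3 New Algorithm for Streams with Lifetime Hints

Fix $\beta\in[2^{-T},1)$. Let $B$ be the least power of two with $B\ge\max\{n,\kappa,\log_2(4T/\beta)\}$, and put
$$h=\lfloor\log_BT\rfloor+1,\qquad K=8B^4 .$$
Then $h\le B$ and $h\log K=O(\log T)$.

We group records by duration, as is common in clairvoyant bin packing [16]. A record has *class* $j\in[h]$ if $B^{j-1}\le\ell<B^j$. The *windows* of class $j$ are the consecutive time ranges of length $B^{j+1}$. In an admissible stream, lifetimes of class $j$ lie in $[B^{j-1},B^{j+1})$. This has two consequences.

* **(A)** Any $B^{j-1}$ consecutive timestamps contain at most $2n$ updates of class $j$. Indeed, the inserted records are all present at the end of the range, and the deleted ones were all present just before it.
* **(B)** A record of class $j$ that is present at the end of a window of its class was inserted in that window.

By (A), each window has few updates, so it can be served by a tree of depth $O(\log B)$ once it is partitioned. However, partitioning each class separately would leave $h$ open segments, with total error $O(\frac h\varepsilon\log T)$. For small $n$ this is nearly $\frac1\varepsilon\log^2T$, which cancels the gain. We therefore partition all classes together.

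### 3.1 Private Partitioning for Many Classes

At each timestamp, Algorithm 1 chooses a number $J_t$ and closes the open segments of classes $1,\dots,J_t$. An update influences many such choices but is charged only once, as in the private set cover algorithm of Gupta et al. [17]. A random offset for each segment, which acts like the noisy threshold of the sparse vector technique [1], makes the guarantee pure.

> **Algorithm 1: Joint Private Partitioning** (parameter $\varepsilon$)
>
> For every class, every window of that class, and every $s\ge1$, draw an independent exponential *offset* with mean $1/\varepsilon$. It is used by the $s$-th segment of that window.
>
> For $t=1,\dots,T$:
> 1. Let $P_i$ be the number of class-$i$ updates in the open segment of class $i$, including those at time $t$. Let $\theta_i$ be the offset of this segment.
> 2. Output $J_t\in\{0,\dots,h\}$, choosing $j$ with probability proportional to $\omega_j=B^{-j}\exp\big(\varepsilon\sum_{i\le j}(P_i-\theta_i)\big)$.
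> 3. Close the segment of every class $i\le J_t$, and of every class whose window ends at $t$. Start a new, empty segment for each of these classes.

**Lemma 4.** Algorithm 1 is $\varepsilon$-DP with respect to one update, and hence $2\varepsilon$-DP with respect to one record.

*Proof.* The algorithm depends only on the array $u$ that counts the updates of each class at each time. Let $u'$ have one more update, of class $c$ at time $\tau$. Fix an output sequence. It determines all segments. Let $\sigma$ be the segment of class $c$ that contains $\tau$, and fix all offsets except the offset $\theta$ of $\sigma$. Let $p(\theta)$ and $p'(\theta)$ be the probabilities of the output under $u$ and $u'$. Each is a product over timestamps, and only the factors with $t\in\sigma$ depend on $\theta$ or on the extra update.

Raising $P_c-\theta$ by one multiplies the weights $\omega_j$ with $j\ge c$ by $e^\varepsilon$. This lowers the probability of each $j<c$, and raises that of any other $j$ by a factor at most $e^\varepsilon$. Every timestamp of $\sigma$ except possibly the last has $J_t<c$. Therefore $p'(\theta)\le e^\varepsilon p(\theta)$.

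Next compare $(u',\theta+1)$ with $(u,\theta)$. The factors with $t\ge\tau$ agree. For $t<\tau$ in $\sigma$, the value $P_c-\theta$ is lower by one and $J_t<c$. Therefore $p'(\theta+1)\ge p(\theta)$. The exponential density at $\theta+1$ is $e^{-\varepsilon}$ times that at $\theta$. Integrating gives $e^{-\varepsilon}\mathbb Ep\le\mathbb Ep'\le e^\varepsilon\mathbb Ep$. ∎

**Lemma 5.** On an admissible stream, the following hold with probability at least $1-\frac34\beta$:

1. Every window of every class has at most $K$ segments.
2. After every timestamp, the open segments of all classes together contain $O(\frac1\varepsilon\log\frac T\beta)$ updates.

*Proof.* **Number of segments.** Fix a window of class $j$. Let $c_t$ be the largest class $c\le J_t$ with $P_c>0$ at time $t$, or $0$ if there is none. Condition on the offsets, the earlier outputs, and $c_t=c$. Then $J_t$ ranges over $c$ and the run of empty classes directly above it. Along this range, each weight is at most $1/B$ times the previous one. So the conditional probability $p_t$ of the event $J_t\ge j$ is at most $\min\{1,B^{c_t-j}\}$.

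We bound $\sum_tp_t$ over the window, according to the value $c$ of $c_t$.

* The timestamps with $c=0$ contribute at most $B^{j+1}B^{-j}=B$.
* For $1\le c\le j$, each such timestamp closes a nonempty segment of class $c$ that lies inside the window. By (A), there are at most $2nB^{j-c+2}$ of them. They contribute at most $2nB^2$.
* For $c>j$, there are at most $2nB+1\le2nB^2$ such timestamps, by (A). The extra one accounts for a segment that began before the window.

Thus $\sum_tp_t\le B+2hnB^2\le3B^4$ always. Let $N$ count the timestamps of the window with $J_t\ge j$. The process $\exp\big(\sum_t(\mathbf 1[J_t\ge j]-(e-1)p_t)\big)$ is a supermartingale, so $\Pr[N\ge8B^4]\le e^{-2B^4}$. The window has at most $N+1$ segments. There are at most $hT$ windows in all, and $hTe^{-2B^4}\le\beta/4$.

**Open segments.** The probability of choosing $j$ is at most $\omega_j/\omega_h=B^{h-j}\exp\big(-\varepsilon\sum_{i>j}(P_i-\theta_i)\big)$. By a union bound over $j$ and $t$, with probability $1-\beta/4$ every timestamp satisfies
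$$\sum_{i>J_t}P_i\le\frac1\varepsilon\ln\frac{8B^hT}\beta+\sum_{i=1}^h\theta_i .$$
The left side bounds the number of updates in open segments.

When part 1 holds, each $\theta_i$ is among the first $K$ offsets of its window. This leaves at most $K^h$ tuples of offsets for each $t$. The sum of a fixed tuple exceeds $y/\varepsilon$ with probability at most $2^he^{-y/2}$. Take $y=2\ln(4T(2K)^h/\beta)$. Then with probability $1-\beta/4$, no such sum exceeds $y/\varepsilon$. Part 2 follows from $h\log K=O(\log T)$. ∎

### 3.2 Mechanism at Each Window

Consider a window of class $j$ that starts right after time $t_0$, and whose segments end at $t_1<t_2<\cdots$. Let $S_i$ be the set of class-$j$ records present at time $t_i$. We run the static mechanism on the following sets, each as soon as it is determined:

* the records of $S_0$ that were inserted in the preceding window;
* the sets $S_q\setminus S_p$ and $S_p\setminus S_q$, for every dyadic range $(p,q]\subseteq(0,K]$ of segments.

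On any stream, a record belongs to at most $w=2\log_2K+3$ of these sets over all windows. It is in one set of the first kind, and in one set per dyadic level for each of its two updates.

On an admissible stream, every set has at most $n$ records, and the first set equals $S_0$ by (B). Suppose that $m\le K$ segments of the current window are closed. Splitting $(0,m]$ into at most $\log_2K$ dyadic ranges gives
$$f(S_m)=f(S_0)+\sum_{(p,q]}\big(f(S_q\setminus S_p)-f(S_p\setminus S_q)\big). \tag{2}$$
We answer $f$ by evaluating (2) on the released estimates and summing over the classes. If $m>K$ for some class, we answer $0$.

### 3.3 Putting it Together

**Theorem 6.** Given a static mechanism for $\mathcal Q$ with error function $\alpha^{(k)}(\varepsilon,\delta,\beta)$, there is an $(\varepsilon,\delta)$-DP mechanism for streams with the following guarantee. On every $(n,\kappa)$-admissible stream and at each time, with probability $1-\beta$, its error is at most
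$$2\alpha^{(k)}\Big(\frac\varepsilon{2w},\frac\delta w,\frac\beta8\Big)+O\Big(\frac1\varepsilon\log\frac T\beta\Big),\qquad k=O(\log T),\quad w=O\Big(\log\Big(n\kappa\log\frac{4T}\beta\Big)\Big).$$
The same holds for $\rho$-zCDP, with budget $\frac\rho{2w}$ in the first term and $\sqrt\rho$ in place of $\varepsilon$ in the second.

*Proof.* **Privacy.** Run Algorithm 1 with parameter $\varepsilon/4$, or $\sqrt\rho/2$ for zCDP. By Lemma 4 and Theorem 2, this uses half of the budget. The partition does not depend on the static releases. Given the partition, one record affects at most $w$ releases, by one item each. These use the other half.

**Accuracy.** Fix a partition that satisfies Lemma 5. The open segments cause the second error term. Summed over the classes, (2) has at most $k=h(\log_2K+1)$ positive terms and at most $k$ negative terms. Each of these two sums has error at most $\alpha^{(k)}$ with probability $1-\beta/8$. ∎

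We now plug in the two mechanisms of Section 1.1, take $\beta=1/(3T)$, and apply a union bound over time.

**Corollary 7.** Let $n\ge\log T$ and $|\mathcal Q|\le T$. There is a $\rho$-zCDP mechanism for $\mathcal Q$ with maximum error $O\big(\gamma_2(\mathcal Q)\log T\sqrt{\log(n\kappa)/\rho}\big)$. There is an $\varepsilon$-DP mechanism for basic counting with maximum error $O\big(\frac1\varepsilon\log T\log(n\kappa)\big)$.

Taking $\beta=T^{-2}$ and clipping the answers to $[0,n]$, the first mechanism also has RMS error $O\big((\gamma_2(\mathcal Q)\sqrt{\log T\log(n\kappa)}+\log T)/\sqrt\rho\big)$.

## 4 Lower Bounds

Suppose that a few extra records are hidden in one of many batches. Privacy limits the information that the output carries about this batch. If the batches are the leaves of a tree of depth $k$, this information is shared among $k$ levels, so a typical level must be very noisy. Arguments that locate a hidden change in a tree underlie the lower bounds without deletions [8, 9]; see also [10].

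The difficulty is that a dataset of size $n$ only has room for a tree of depth $O(\log n)$. To go deeper, we delete a random three quarters of the batches at every node, much like the tournaments used for online load balancing [18]. The mechanism cannot tell which batches will survive. We show that the survivors therefore inherit almost all the information released so far.

### 4.1 The Hard Streams

Assume (1). Fix a mechanism that is either $\rho$-zCDP, or $(\varepsilon,\delta)$-DP with $\delta\le1/n$. Set
$$\Lambda=10^{-7}\ln n,\qquad g=\lfloor\sqrt{\Lambda/\rho}\rfloor\ \text{ or }\ g=\lfloor\Lambda/\varepsilon\rfloor\ \text{ respectively},$$
$$k_0=\lfloor\tfrac14\log_4n\rfloor,\qquad M=4^{k_0},\qquad L_0=\lfloor\log_4(T/3n)\rfloor .$$
There are two cases.

* If $\kappa\le n$, let $k=k_0$ and $m=1$.
* If $\kappa>n$, let $k=\min\{L_0,\lfloor\log_4(\kappa/3)\rfloor\}$ and $m=M/4$.

In both cases $k_0\le k\le L_0$ and $k=\Theta(\log(n\kappa))$. Let $L=k\lfloor L_0/k\rfloor=\Theta(\log T)$. By (1), both $L$ and $g|\mathcal X|$ are at most $n^{1/5}$. Also $n^{1/4}/4<M\le n^{1/4}$. So for $C$ large enough, we have $\Lambda\ge1$ and
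$$4LM^2g|\mathcal X|\le n,\qquad \frac{2ge^{2\Lambda}}n\le\frac1{2M},\qquad \frac{16e^{8\Lambda}}M\le\frac1k,\qquad \frac{88\Lambda}k\le\frac1{1600}. \tag{3}$$

**Rounds.** We use $4^L$ *rounds* of $3n$ timestamps each, identified with the leaves of a 4-ary tree. The first $n$ timestamps of a round are reserved for insertions, and the last $n$ for deletions. We *read* the mechanism's answers at timestamp $2n$ of the round.

**Schedule.** A *batch* consists of $4Mg$ potential records for each item of $\mathcal X$. They are all inserted in one round and all deleted in one round. A node is a *source* if its depth is a positive multiple of $k$. For a source $u$, let $G_u$ be a set of $m$ new batches, inserted in the first round of $u$.

Process the internal nodes $v$ in post-order, and let $H_v=G_{v_1}\cup\dots\cup G_{v_4}$.

* If $k$ divides $d(v)$, delete all of $H_v$ in the last round of $v$.
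* Otherwise, if $\kappa\le n$, let $G_v=H_v$.
* Otherwise, let $G_v$ be a uniformly random $m$-subset of $H_v$, and delete $H_v\setminus G_v$ in the last round of $v$.

Always $|H_v|\le M$. For an internal node $r$ whose depth is divisible by $k$, the *block* of $r$ consists of $r$ and its descendants fewer than $k$ levels below. The blocks partition the internal nodes.

Each round lies below $L/k$ block roots. Each of these blocks has at most $kM$ batches present: at most $M$ in the first case, and at most $(3k+1)m$ in the second. By (3), at most $n$ potential records are present in any round. We can therefore give each potential update its own timestamp within its round, in a fixed order.

**Hints.** If $\kappa\le n$, the schedule is deterministic, and each hint is the exact lifetime. If $\kappa>n$, consider a source that spans $s$ rounds. Its records stay for between $s$ and $4^ks$ rounds, so their lifetimes lie in $[ns,3\cdot4^kns]$. We give them the hint $ns$. This hint is valid, and it does not depend on the random choices.

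**Data.** For each batch $i$ and item $x$, draw $z_{i,x}$ uniformly from $\{1,\dots,4M\}$, independently of everything else. The stream contains the first $gz_{i,x}$ of the corresponding potential records. Every stream obtained from a subset of the potential records is admissible, and has at most one update per timestamp.

Let $\xi$ be the array of errors at the readings, indexed by rounds and queries.

### 4.2 Information Inherited by the Survivors

Fix an item $x$. For a batch $i$, let $\Delta_i$ be the array that equals $gq_x$ in the rounds where $i$ is present, and $0$ elsewhere. Given the schedule, let $\nu_i$ be the law of $\xi+\Delta_i$, over $z$ and the mechanism's randomness. For a set $G$ of batches, let $\nu_G$ be the average of $\nu_i$ over $i\in G$. We identify measures with their densities with respect to a common dominating measure.

The next lemma adapts the reduction to input-independent noise of Bhaskara et al. [19].

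**Lemma 8.** For every schedule, every set $H$ of at most $M$ batches, and every $i\in H$, we have $\int\nu_i^2/\nu_H\le4e^{8\Lambda}$.

*Proof.* Let $p,p'$ be the output laws on two streams at distance at most $2g$. We claim that there is a measure $P\le p$ of mass at least $1-\frac1{2M}$ with $\int P^2/p'\le e^{8\Lambda}$. Under zCDP, take $P=p$, since the Rényi divergence of order 2 is at most $2(2g)^2\rho\le8\Lambda$. Under DP, take $P=\min\{p,e^{2\Lambda}p'\}$. Its mass is large enough by group privacy and (3).

Write $Y(z)$ for the readings and $F(z)$ for the true answers. Let $\mathbf 1_i$ be the unit vector of coordinate $(i,x)$. With $z'=z-\mathbf 1_i$,
$$\xi+\Delta_i=Y(z'+\mathbf 1_i)-F(z').$$
Thus $\nu_i$ is a mixture over $z'$, and so is $\nu_l$ for any other batch $l$. The two mixtures give equal weight to each $z'$ with $1\le z'_{i,x},z'_{l,x}<4M$. These $z'$ have total weight at least $1-\frac1{2M}$. For each of them, the streams $z'+\mathbf 1_i$ and $z'+\mathbf 1_l$ are at distance $2g$.

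Mix the measures given by the claim, each shifted by $-F(z')$. Since $(a,b)\mapsto a^2/b$ is convex and homogeneous, we obtain $P_l\le\nu_i$ of mass at least $1-1/M$ with $\int P_l^2/\nu_l\le e^{8\Lambda}$. For $l=i$, take $P_i=\nu_i$.

Let $\bar P$ be the average of $P_l$ over $l\in H$. Convexity gives $\int\bar P^2/\nu_H\le e^{8\Lambda}$. The remainder $\nu_i-\bar P$ has mass at most $1/M$ and lies between $0$ and $M\nu_H$, so $\int(\nu_i-\bar P)^2/\nu_H\le1$. Hence $\int\nu_i^2/\nu_H\le2e^{8\Lambda}+2$. ∎

For an internal node $v$, define $W_v\in\mathbb R^{\mathcal Q}$ by evaluating $\operatorname{mid}_{v_3}-\operatorname{mid}_{v_1}$ on $\xi/g$, separately for each query. Let $W=W_v$ for an independent random internal node $v$, chosen with probability $4^{-d(v)}/L$. The law of $W$ includes the randomness of the schedule, and it does not depend on $x$.

We use the Hellinger distance $d_H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. Its square is jointly convex and is at most $\mathrm{KL}(p\|p')$.

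**Lemma 9.** For every $x\in\mathcal X$, we have $d_H(W,W+q_x)^2\le88\Lambda/k$. The same holds if $W$ is defined with means in place of midpoints.

*Proof.* Let a superscript $v$ denote the marginal on all rounds up to the last round of $v$. Define
$$\Phi_v(G)=\frac1{|G|}\sum_{i\in G}\mathrm{KL}(\nu_i^v\|\nu_G^v),\qquad I_v=\frac14\sum_{u\text{ child of }v}\mathrm{KL}(\nu^v_{G_u}\|\nu^v_{H_v}).$$
Thus $\Phi_v(G)$ is the information available by the end of $v$ about a uniformly random batch of $G$. The bound of Lemma 8 passes to marginals, so Jensen's inequality gives $\Phi_v(H_v)\le8\Lambda+\ln4$. For $G\subseteq H_v$, expanding the logarithm gives
$$\frac1{|G|}\sum_{i\in G}\mathrm{KL}(\nu_i^v\|\nu^v_{H_v})=\Phi_v(G)+\mathrm{KL}(\nu_G^v\|\nu^v_{H_v}). \tag{4}$$

**Merging.** Average (4) over the four sets $G_u$, which have equal size. Data processing gives $\Phi_v(G_u)\ge\Phi_u(G_u)$, so
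$$\Phi_v(H_v)\ge I_v+\frac14\sum_{u\text{ child of }v}\Phi_u(G_u). \tag{5}$$

**Deleting.** Suppose that $k$ does not divide $d(v)$. We claim that, in expectation over the schedule,
$$\mathbb E\,\Phi_v(G_v)\ge\mathbb E\,\Phi_v(H_v)-1/k. \tag{6}$$
This is trivial if $G_v=H_v$. Otherwise, condition on the choices made before $v$ in post-order. They determine $H_v$, and all potential updates and hints up to the last reading of $v$. Because the mechanism is online, they also determine the laws $\nu_i^v$ for $i\in H_v$. The set $G_v$ is still uniformly random.

Taking the expectation of (4) with $G=G_v$ shows that the loss is $\mathbb E\,\mathrm{KL}(\nu^v_{G_v}\|\nu^v_{H_v})$. Put $r_i=\nu_i^v/\nu^v_{H_v}$. These ratios have average $1$ over $H_v$ at every point. We bound KL by the $\chi^2$-divergence, and then use the variance bound for sampling without replacement:
$$\mathbb E\,\mathrm{KL}(\nu^v_{G_v}\|\nu^v_{H_v})\le\int\mathbb E\Big(\frac1m\sum_{i\in G_v}r_i-1\Big)^2\nu^v_{H_v}\le\frac1m\cdot\frac1{|H_v|}\sum_{i\in H_v}\int r_i^2\,\nu^v_{H_v}\le\frac{4e^{8\Lambda}}m .$$
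Since $m=M/4$, this is at most $1/k$ by (3). This proves (6).

**Summing.** Apply (5) and (6) repeatedly from the root $r$ of a block, and use $\Phi_u\ge0$ at the sources. Each level loses at most $1/k$, so
$$\sum_{v\text{ in the block of }r}4^{d(r)-d(v)}\,\mathbb EI_v\le8\Lambda+\ln4+1\le11\Lambda .$$
The weights $4^{-d(r)}$ of the block roots sum to $L/k$. Hence the random node $v$ satisfies $\mathbb EI_v\le11\Lambda/k$.

**One node.** Fix the schedule and $v$. If $i\in G_{v_2}$, then $\Delta_i$ is $0$ on all rounds of $v_1$ and $gq_x$ on all rounds of $v_3$. If $i\in G_{v_4}$, it is $0$ on both. So the map that defines $W_v$ sends $\nu^v_{G_{v_2}}$ to the law of $W_v+q_x$, and $\nu^v_{G_{v_4}}$ to the law of $W_v$. By the triangle inequality and data processing,
$$I_v\ge\tfrac14d_H(\nu^v_{G_{v_2}},\nu^v_{H_v})^2+\tfrac14d_H(\nu^v_{G_{v_4}},\nu^v_{H_v})^2\ge\tfrac18d_H(W_v+q_x,W_v)^2 .$$
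Averaging over the schedule and $v$, with joint convexity, proves the lemma. ∎

### 4.3 From Shifts to the Factorization Norm

By Lemma 9, $W$ behaves like the noise of a very private static mechanism for $\mathcal Q$. We need a lower bound on such noise, in the spirit of [3], that uses only Hellinger distance and assumes no moments.

**Lemma 10.** Let $W$ be a random vector with $d_H(W,W+q_x)\le\eta\le1/40$ for all $x$. Suppose that $s\ge1$ and $|\mathbb Ee^{\mathrm iW_f/s}|\ge1/4$ for all $f$. Then $\gamma_2(\mathcal Q)\le20\eta s$.

*Proof.* Adding a small independent Gaussian vector does not increase the distances. So we may assume that $W$ has a density $\phi^2$ with $\phi\ge0$, and that $a_f=\mathbb Ee^{\mathrm iW_f/s}$ satisfies $|a_f|\ge0.24$. Define
$$u_f(y)=e^{\mathrm iy_f/s}\phi(y),\qquad\phi_x^\pm(y)=\phi(y\pm q_x),\qquad E_{fx}=e^{\mathrm if(x)/s}-1 .$$
Then $\|u_f\|_2=1$, $\|\phi_x^\pm-\phi\|_2\le\eta$ and $\int u_f\phi=a_f$. The substitution $y\mapsto y+q_x$ gives $\int u_f\phi_x^-=(1+E_{fx})\int u_f\phi_x^+$. Rearranging,
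$$a_fE_{fx}=\int u_f(\phi_x^--\phi_x^+)-E_{fx}\int u_f(\phi_x^+-\phi).$$
As matrices indexed by $(f,x)$, the two integrals have $\gamma_2$ norm at most $2\eta$ and $\eta$. Therefore $0.24\,\gamma_2(E)\le2\eta+\eta\,\gamma_2(E)$, which gives $\gamma_2(E)\le10\eta\le1/4$.

Since $f(x)/s\in[0,1]$, we have $\mathrm if(x)/s=\log(1+E_{fx})=-\sum_{p\ge1}(-E_{fx})^p/p$. By submultiplicativity, $\gamma_2(\mathcal Q)/s\le\sum_{p\ge1}\gamma_2(E)^p\le20\eta$. ∎

### 4.4 Putting it Together

**Theorem 11.** Assume (1), and let $1\le\kappa\le T$. On $(n,\kappa)$-admissible streams, every $\rho$-zCDP mechanism for $\mathcal Q$ has maximum error $\alpha$ and RMS error $\sigma$ satisfying
$$\alpha=\Omega\Big(\gamma_2(\mathcal Q)\log T\sqrt{\log(n\kappa)/\rho}\Big),\qquad\sigma=\Omega\Big(\gamma_2(\mathcal Q)\sqrt{\log T\log(n\kappa)/\rho}\Big).$$
For $(\varepsilon,\delta)$-DP mechanisms with $0\le\delta\le1/n$, the same bounds hold with $\rho$ replaced by $\varepsilon^2/\log n$.

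*Proof.* Let $\eta=\sqrt{88\Lambda/k}$, which is at most $1/40$ by (3).

**Maximum error.** Define $W$ with midpoints, and let $s=\max\{1,32\alpha/(gL)\}$. The event $\|\xi\|_\infty\le\alpha$ has probability at least $2/3$. Conditioned on it, Lemma 3 gives $\mathbb E|W_f|\le4\alpha/(gL)\le s/8$. Since $\cos y\ge1-|y|$,
$$\mathbb E\cos(W_f/s)\ge\tfrac23\cdot\tfrac78-\tfrac13=\tfrac14 .$$
Lemmas 9 and 10 now give $s\ge\gamma_2(\mathcal Q)/(20\eta)\ge2$. So $s=32\alpha/(gL)$, and
$$\alpha=\Omega\big(\gamma_2(\mathcal Q)\,L\sqrt k\cdot g/\sqrt\Lambda\big).$$

**RMS error.** Define $W$ with means, and let $s=\max\{1,3\sigma/(g\sqrt L)\}$. Lemma 3 gives $\mathbb EW_f^2\le8\sigma^2/(g^2L)\le s^2$. Since $\cos y\ge1-y^2/2$, we have $\mathbb E\cos(W_f/s)\ge1/2$. As before,
$$\sigma=\Omega\big(\gamma_2(\mathcal Q)\sqrt{Lk}\cdot g/\sqrt\Lambda\big).$$

Finally, $L=\Theta(\log T)$ and $k=\Theta(\log(n\kappa))$. The ratio $g/\sqrt\Lambda$ is $\Theta(1/\sqrt\rho)$ under zCDP, and $\Theta(\sqrt{\log n}/\varepsilon)$ under DP. ∎

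Corollary 7 and Theorem 11 give all the new entries of Table 1. With Theorem 2, they also give the tight bound for $(\varepsilon,\delta)$-DP stated in Section 1.3. Under zCDP, the RMS bound matches that of Section 3.3 whenever $\gamma_2(\mathcal Q)\ge\sqrt{\log T}$.

Only inequality (6) uses that the mechanism is online, and it is trivial for $\kappa\le n$. So under zCDP, once lifetimes are known up to a factor $n^{O(1)}$, seeing the entire stream in advance improves the maximum error by at most a constant factor.
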